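# Asynchronous ADMM with agent-based dual variables computes a proximal point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents on a graph that minimize a sum of local losses plus a regularizer by ADMM, in the form used by DRUID and DRUID-VL: each agent keeps one dual vector, broadcasts one primal vector, and updates only when it is active. This protocol has been stated to converge to the minimizer, and we ask what it actually computes. We prove that it converges linearly to a random consensus point. In expectation, this point satisfies the optimality condition of a different problem, in which each loss gains an explicit proximal term centered at the initialization and is divided by its agent's participation probability. The local work loads do not enter this problem. For smooth objectives and independent participation, the limit is within mean-square distance $O(1/n)$ of that problem's solution, regardless of the spectral gap, and this order is attained. Finally, we show that no linear time-invariant redesign that exchanges only the local estimate can be exact in general, even for averaging, where a second broadcast variable suffices.

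## I. INTRODUCTION

Distributed optimization over networks of small devices has to cope with limited bandwidth and with agents that are often unavailable. The basic problem is to

$$\underset{\hat x\in\mathbb R^d}{\text{minimize}}\quad \sum_{i=1}^n f_i(\hat x)+r(\hat x),\tag{1}$$

where $f_i$ is a smooth convex loss known to agent $i$ and $r$ is a convex regularizer.

Decentralized ADMM solves (1) with little communication, because the multipliers on the edges at agent $i$ can be merged into one vector $\phi_i$ that is never transmitted [3], [4]. The DRUID framework of Li, Voulgaris, Stipanović and Freris [2] runs this recursion asynchronously: active agents update, and the others keep their variables. Yu and Freris [1] added agent-dependent work loads, obtaining DRUID-VL. Both papers state linear convergence in expectation to the solution of (1).

However, the synchronous recursion is exact only because it preserves $\sum_i\phi_i=0$, and an agent that updates alone changes this sum. Wu et al. [5] reported that the related method EXTRA can diverge or reach wrong solutions when run asynchronously. Exact asynchronous methods avoid the difficulty through edge variables [5]–[7] or additional tracking variables [8]. These works replace the agent-based recursion. To our knowledge, none determines its behavior. We therefore ask:

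> *What does asynchronous ADMM with agent-based dual variables compute?*

Suppose that agent $i$ has neighbors $\mathcal N_i$, starts at $x_i^0$, and participates independently with probability $p_i$. Let $\mu_z$ be the penalty parameter, and let agent $q$ hold the regularizer. The answer is that the method computes a noisy minimizer of

$$\sum_{i=1}^n\frac1{p_i}\Big(f_i(\hat x)+\frac{\mu_z|\mathcal N_i|(1-p_i)}{4}\|\hat x-x_i^0\|^2\Big)+\frac1{p_q}r(\hat x).\tag{2}$$

An infinitely long run thus amounts to a single proximal step on a reweighted objective.

The closest results concern linear averaging. Broadcast gossip has a random limit with the correct mean [9]. Frasca and Hendrickx [10] proved $O(1/n)$ mean-square bounds for such schemes by charging the growth of the error to the decay of the disagreement, and we borrow that idea. Their systems are products of stochastic matrices that preserve the average in expectation. Ours is a nonlinear primal-dual system with a biased limit. Impossibility results for broadcast averaging are known for anonymous networks [11], whereas ours allows full knowledge of the graph and of the participation law.

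**Contributions:**

1. We find an energy that, up to solver error, decreases for every set of active agents. It gives linear convergence to a random consensus point (*Theorem* 1), under a weaker accuracy condition than that of [1]. With independent participation and all $p_i<1$, neither strong convexity nor the existence of a minimizer is needed.
2. We derive an exact identity for the limit, valid for any joint law of the active set (*Theorem* 2). The method is exact for all initializations if and only if the agents always act together (*Corollary* 1). This disproves the asynchronous case of [1, *Theorem* 1].
3. We prove that the limit concentrates at the minimizer of (2) at the sharp order $1/n$ (*Theorem* 3). For small penalties, a local change of the losses removes the bias (*Corollary* 2).
4. We show that the remaining error cannot be removed by any linear time-invariant method with the same messages, whatever its finite memory (*Theorem* 4).

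## II. PRELIMINARIES

### A. Problem Formulation

The agents are the vertices of an undirected graph $\mathcal G=([n],\mathcal E)$ with $n\ge2$ and Laplacian $L$. Following [1], [2], we write (1) as

$$\text{minimize }\sum_i f_i(x_i)+r(\theta)\quad\text{subject to }\ x_i=z_{ij}=x_j\ \ (\{i,j\}\in\mathcal E),\quad x_q=\theta.\tag{3}$$

We omit the factor $1/n$ in front of the sum, as do the local updates of [1].

Let $\mu_z,\mu_\theta>0$ be the penalties of the two kinds of constraints, and let $\epsilon_i>0$ be the personalized proximal parameters. Define

$$c:=\mu_z/2,\qquad k_i:=c|\mathcal N_i|,\qquad \rho_i:=2k_i+\epsilon_i,\qquad K:=cL\otimes I_d .$$

Thus $(Kx)_i=c\sum_{j\in\mathcal N_i}(x_i-x_j)$ and $\sum_i(Kx)_i=0$. We write $\delta_{iq}$ for the Kronecker symbol.

### B. ADMM Formulation

After the edge variables are eliminated [1, *Lemma* 1], agent $i$ holds $(x_i,\phi_i)$ and agent $q$ also holds $(\theta,\lambda)$. In round $t$, the local sub-problem of agent $i$ has objective

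$$\Phi_i^t(\hat x):=f_i(\hat x)+\langle\phi_i^t+(Kx^t)_i,\hat x\rangle+\frac{\rho_i}2\|\hat x-x_i^t\|^2+\delta_{iq}\Big(\langle\lambda^t,\hat x\rangle+\frac{\mu_\theta}2\|\hat x-\theta^t\|^2\Big).\tag{4}$$

A local solver returns an approximate minimizer $x_i^t+s_i^t$, and the updates are

$$x_i^{t+1}=x_i^t+s_i^t,\tag{5a}$$

$$\phi_i^{t+1}=\phi_i^t+(Kx^{t+1})_i,\tag{5b}$$

$$\theta^{t+1}=\mathbf{prox}_{r/\mu_\theta}\big(x_q^{t+1}+\lambda^t/\mu_\theta\big),\qquad\lambda^{t+1}=\lambda^t+\mu_\theta(x_q^{t+1}-\theta^{t+1}).\tag{5c}$$

**Remark 1.** For every $\hat x$ and every $\lambda\in\partial r(\hat x)$, the state with $x_i=\theta=\hat x$ and $\phi_i=-\nabla f_i(\hat x)-\delta_{iq}\lambda$ is a fixed point of (5). Only the condition $\sum_i\phi_i=0$ singles out the solutions of (1).

## III. ALGORITHM

We study the protocol of [1], leaving the local solver unspecified.

> **Algorithm 1** (DRUID-VL with a general local solver)
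>
> **Input:** deterministic $x_i^0$; $\ \phi_i^0=0$, $\ \theta^0=x_q^0$, $\ \lambda^0\in\partial r(\theta^0)$.
>
> For $t=0,1,\dots$, each agent $i$ in the active set $S^t$ executes:
>
> 1. *Primal update:* compute $s_i^t$ and apply (5a).
> 2. *Communication:* broadcast $x_i^{t+1}$.
> 3. *Dual update:* apply (5b).
> 4. *Regularizer:* if $i=q$, apply (5c).
>
> Agents outside $S^t$ keep all their variables.

In step 3, an inactive neighbor $j$ contributes its most recent broadcast, $x_j^{t+1}=x_j^t$. This is the buffer rule described in [2, Section IV-A]. In [1], the solver takes $E_i$ stochastic Newton steps. As in the analysis of [1], we describe it only through its residual in (4).

For the analysis, $s_i^t$ is defined for every agent as the step that it would take if active. We write $\xi_i^t$ for the indicator of $i\in S^t$, and $\mathbb E_t$ for expectation given all rounds before round $t$.

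## IV. CONVERGENCE ANALYSIS

All proofs are in the appendix. We make four assumptions.

**Assumption 1.** $\mathcal G$ is connected.

**Assumption 2.** Each $f_i$ is $m$-strongly convex with $M$-Lipschitz gradient, where $0\le m\le M$, so that $m=0$ is allowed. The function $r:\mathbb R^d\to\mathbb R$ is convex.

**Assumption 3.** The sets $S^t$ are identically distributed copies of a random set $S$, and $S^t$ is independent of the past and of $s^t$ jointly. The probabilities $p_i:=\mathbb P(i\in S)$ satisfy $p_{\min}:=\min_ip_i>0$.

Two quantities measure how often neighbors fail to act together:

$$\beta_i:=c\sum_{j\in\mathcal N_i}\mathbb P(i\notin S\mid j\in S),\qquad \nu_i:=\frac c4\sum_{j\in\mathcal N_i}\mathbb P(j\notin S\mid i\in S).\tag{6}$$

We call participation *independent* if the events $\{i\in S\}$ are mutually independent. In that case $\beta_i=(1-p_i)k_i$. Set

$$\bar m:=m+\min_i\nu_i,\qquad\bar\rho:=\max_i\rho_i+\mu_\theta,\qquad\bar M:=M+\bar\rho,$$

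and define the residual, the gradient increment and a curvature term by

$$e_i^t:=\nabla\Phi_i^t(x_i^t+s_i^t),\qquad h_i^t:=\nabla f_i(x_i^t+s_i^t)-\nabla f_i(x_i^t),\qquad\Theta_i^t:=\langle h_i^t,s_i^t\rangle+\nu_i\|s_i^t\|^2.\tag{7}$$

**Assumption 4.** We have $\bar m>0$. There is $\gamma\in(0,1]$ such that, for all $i$ and $t$, $\mathbb E_t\|s_i^t\|^2<\infty$ and

$$\mathbb E_t\|e_i^t\|^2\le2(1-\gamma)\,\epsilon_i\,\mathbb E_t\Theta_i^t.\tag{8}$$

**Remark 2.** The condition $\bar m>0$ holds if $m>0$, or if participation is independent with all $p_i<1$. Inequality (8) allows the work load to vary with both $i$ and $t$. It holds in the following cases.

- *Exact solvers*, with $\gamma=1$.
- *The setting of [1].* Its *Lemma* 4, in the agent-wise form used in its proof, reads $\mathbb E_t\|e_i^t\|^2\le\tau_i\mathbb E_t\|s_i^t\|^2$. Its *Theorem* 1 requires $\tau_i<2\epsilon_i mM/(m+M)$. The weaker condition $\tau_i<2\epsilon_i\bar m$ implies (8).
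- *The single gradient step of [2]*, when all $\epsilon_i>M/2$. Here $e_i^t=h_i^t$, and $\|h_i^t\|^2\le M\langle h_i^t,s_i^t\rangle$ by cocoercivity.

By *Remark* 1, distance to the solution is not a suitable Lyapunov function. We measure distance from being a fixed point instead. Let $u^t:=x_q^t-\theta^t$. Let $b^t$ be the increment of $\theta$ at the last activation of $q$ before round $t$, or zero if there was none. Define

$$a_i^t:=\nabla f_i(x_i^t)+\phi_i^t+\delta_{iq}(\lambda^t+\mu_\theta b^t),$$

$$V^t:=\frac12\langle x^t,Kx^t\rangle+\sum_i\frac{\|a_i^t\|^2}{2\rho_i}+\frac{\mu_\theta}2\big(\|u^t\|^2+\|b^t\|^2\big),\tag{9}$$

$$R_i^t:=\frac{\|a_i^t+\rho_is_i^t\|^2}{2\rho_i}+\delta_{iq}\frac{\mu_\theta}2\|s_q^t-b^t\|^2 .$$

The energy $V^t$ plays the role of the monotone residual of synchronous ADMM [12]. The next lemma shows that it dissipates for every active set.

**Lemma 1.** *For every realization of $S^t$ and $s^t$,*

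$$V^{t+1}\le V^t-\sum_{i\in S^t}\Big(R_i^t+\langle h_i^t,s_i^t\rangle+\frac c4|\mathcal N_i\setminus S^t|\,\|s_i^t\|^2-\frac{\|e_i^t\|^2}{2\epsilon_i}\Big).\tag{10}$$

The expected dissipation in turn controls the energy. Let $\hat K$ be the matrix $cL$ with $\mu_\theta$ added to its $(q,q)$ entry, and let $\sigma>0$ be its smallest eigenvalue. If $r\equiv0$, one may instead take $\sigma$ to be the smallest positive eigenvalue of $cL$. Put

$$Q_i^t:=\mathbb E_t[R_i^t+\gamma\Theta_i^t],\qquad G_i^t:=(Kx^t)_i+\delta_{iq}\mu_\theta u^t,\qquad\eta:=\frac{\gamma}{2+\bar\rho/\bar m+4\bar M/\sigma}.$$

**Lemma 2.** *Under Assumptions 1–4,*

$$\mathbb E_tV^{t+1}\le V^t-\sum_ip_iQ_i^t,\tag{11}$$

$$\mathbb E_t\|s_i^t\|^2\le\frac{Q_i^t}{\gamma\bar m},\qquad\|G_i^t\|^2\le\frac{8\bar M}\gamma Q_i^t,\qquad\eta V^t\le\sum_iQ_i^t.\tag{12}$$

**Theorem 1** (Linear convergence). *Under Assumptions 1–4, there are random vectors $X$ and $\lambda^\infty\in\partial r(X)$ such that, almost surely and in mean square,*

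$$x_i^t\to X,\qquad\theta^t\to X,\qquad\lambda^t\to\lambda^\infty,\qquad\phi_i^t\to-\nabla f_i(X)-\delta_{iq}\lambda^\infty .$$

*Moreover,*

$$\mathbb E\sum_i\|x_i^t-X\|^2\le\frac{4V^0}{\gamma\bar m\,\eta^2p_{\min}^2}\,(1-\eta p_{\min})^t.\tag{13}$$

The steps, the disagreements and the local residuals all vanish geometrically. A stopping rule based on them will therefore report success wherever $X$ lies. To locate $X$, define

$$F_P(\hat x):=\sum_i\frac1{p_i}\Big(f_i(\hat x)+\frac{\beta_i}2\|\hat x-x_i^0\|^2\Big)+\frac1{p_q}r(\hat x).\tag{14}$$

This function is strongly convex with modulus $m_P:=\sum_i(m+\beta_i)/p_i$. Since $\sum_i\beta_i=4\sum_i\nu_i$, we have $m_P\ge n\bar m>0$. Let $x_P$ be the minimizer of $F_P$. The following is our main result.

**Theorem 2** (Identity for the limit). *Under Assumptions 1–4, the subgradient*

$$Z:=\sum_i\frac1{p_i}\big(\nabla f_i(X)+\beta_i(X-x_i^0)\big)+\frac{\lambda^\infty}{p_q}\ \in\ \partial F_P(X)$$

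*satisfies*

$$\mathbb E Z=0.\tag{15}$$

*In particular, if $r\equiv0$ and every $\nabla f_i$ is affine, then $\mathbb EX=x_P$.*

**Remark 3.** The function $F_P$ does not depend on the solver, the work loads, $\epsilon_i$ or $\mu_\theta$. Neither more local work nor the tuning of $\epsilon_i$ proposed in [1] moves $x_P$.

**Corollary 1.** *Let Assumptions 1–4 hold with $m>0$ and $r\equiv0$. Let $x^\star$ solve (1), and let all agents start at the same point $\hat x^0$. If $S\in\{\emptyset,[n]\}$ almost surely, then $X=x^\star$. For any other participation law,*

$$\mathbb E\|X-x^\star\|\ge\frac{\|\nabla F_P(x^\star)\|}{\sum_i(M+\beta_i)/p_i},$$

*and the right side is positive for all but one value of $\hat x^0$.*

Next we bound the fluctuations. Let $k:=\max_ik_i$.

**Theorem 3** (Concentration). *Let Assumptions 1–4 hold with independent participation, and suppose that $r\equiv0$ or $p_q=1$. Then*

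$$\mathbb E\|X-x_P\|^2\le\frac{2(1-p_{\min})}{\gamma\,p_{\min}}\Big(\frac{8\bar M}{p_{\min}}+\frac{k^2}{\bar m}\Big)\frac{V^0}{m_P^2}.\tag{16}$$

*Conversely, take any connected regular graph, $d=1$, $r\equiv0$, $f_i(\hat x)=\frac m2(\hat x-1)^2$ with $M=m>0$, $x^0=0$, exact solvers, and $p_i=p\in(0,1)$. Then*

$$\mathbb E|X-x_P|^2\ge\frac{p^3(1-p)}{n}\Big(\frac{km}{(m+(1-p)k)\,\bar M}\Big)^2.\tag{17}$$

For a common starting point, $V^0=\sum_i\|\nabla f_i(\hat x^0)+\delta_{iq}\lambda^0\|^2/(2\rho_i)$. Suppose that these summands, together with $\bar M$, $1/\bar m$, $1/\gamma$ and $1/p_{\min}$, stay bounded as $n$ grows. Then (16) is $O(1/n)$, with no dependence on the spectral gap, and (17) shows that this order is sharp. Large networks therefore reliably find $x_P$.

Formula (14) also shows how to cancel the bias when the penalty is small and the agents know $p_i$ and $\beta_i$.

**Corollary 2.** *Suppose that $\beta_i<p_im$ for all $i$. Run Algorithm 1 on*

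$$\tilde f_i:=p_if_i-\tfrac{\beta_i}2\|\cdot-x_i^0\|^2,\qquad\tilde r:=p_qr,$$

*with a solver that satisfies Assumption 4 for these functions. Then Theorems 1–3 hold with the constants of the modified problem and with $x_P=x^\star$.*

It remains to ask whether a better design could remove the fluctuations too. Consider averaging, where $d=1$, $r\equiv0$ and $f_i(\hat x)=\frac12(\hat x-\zeta_i)^2$. The solution is the mean $\bar\zeta$.

In a *linear single-broadcast method*, agent $i$ keeps a state $w_i\in\mathbb R^{n_i}$, initialized as $w_i^0=\zeta_ig_i$. Its estimate $x_i=o_i^\top w_i$ is its only message. Inactive agents keep their states, and an active agent performs

$$w_i^{t+1}=T_iw_i^t+\sum_{j\in\mathcal N_i}\big(x_j^tB_{ij}+(x_j^{t+1}-x_j^t)B'_{ij}\big),\qquad o_i^\top B'_{ij}=0.\tag{18}$$

The last condition says that the new message is formed before the neighbors' new messages arrive. The dimensions $n_i$, the matrices $T_i$ and the vectors $g_i,o_i,B_{ij},B'_{ij}$ may depend arbitrarily on $\mathcal G$ and on the law of $S$. Algorithm 1 has this form when it starts from zero and uses fixed numbers of gradient or Newton steps. So does the variant in *Corollary* 2.

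**Theorem 4** (One broadcast variable is not enough). *Let Assumptions 1 and 3 hold.*

*(i) Suppose that some agent $i$ is not adjacent to all the others and has $\mathbb P(S=\{i\})>0$. Then no linear single-broadcast method satisfies $\mathbb E|x_j^t-\bar\zeta|\to0$ for all $j\in[n]$ and all $\zeta\in\mathbb R^n$.*

*(ii) Suppose instead that agents broadcast two numbers $(x_i,y_i)$ and that active agents perform*

$$x_i^{t+1}=x_i^t-\alpha\big(x_i^t-\zeta_i+(Ly^t)_i\big),\qquad y_i^{t+1}=y_i^t+\alpha(Lx^t)_i.$$

*For all sufficiently small $\alpha>0$, every $x_j^t$ converges to $\bar\zeta$ linearly in mean square.*

Part (i) covers independent participation with all $p_j<1$ on every connected graph that is not complete. The recursion in (ii) is a randomized discretization of a saddle-point flow of the kind studied by Wang and Elia [13]. We include it only to show that (i) is sharp.

## V. EXAMPLES

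The following values are exact consequences of *Theorem* 2. Throughout, $r\equiv0$, participation is independent, and each active agent takes one full-batch Newton step. For these losses, that step solves (4) exactly.

*Two identical agents.* Take one edge, $f_1=f_2=\frac12(\hat x-1)^2$, zero initialization and $p_1=p_2=\frac12$. Then

$$\mathbb EX=\frac{1}{1+\mu_z/4}<1=x^\star$$

for all $\mu_z,\mu_\theta,\epsilon_i>0$. For example, $\mu_z=2\mu_\theta=2$ gives $\mathbb EX=2/3$. Since the solver is exact, this instance meets the hypotheses of [1, *Theorem* 1], whose conclusion would force $\mathbb EX=1$. It is also an instance of the buffered Newton protocol of [2].

The asynchronous argument of [2], on which [1] relies, analyzes random updates of edge multipliers. Such updates preserve $\sum_i\phi_i=0$, while step 3 of Algorithm 1 does not. The example does not affect the synchronous results of either paper.

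*Ill-conditioning.* On a regular graph with $p_i=p$, let all agents hold the same quadratic, with Hessian $H$ and minimizer $x^\star$, and start at $\hat x^0$. With $\beta=(1-p)k$,

$$\mathbb EX-x^\star=\beta(H+\beta I)^{-1}(\hat x^0-x^\star).$$

Let $m$ and $M$ be the extreme eigenvalues of $H$, put $\kappa=M/m$, and use the customary scaling $k=\sqrt{mM}$. Along the flattest direction, the fraction

$$\frac{(1-p)\sqrt\kappa}{1+(1-p)\sqrt\kappa}$$

of the initial error remains in the mean of the limit. For $\kappa=10^4$, this fraction is $1/2$ at $p=0.99$ and $50/51$ at $p=0.5$.

*Unequal participation.* For averaging started from zero,

$$\mathbb EX=\frac{\sum_i\zeta_i/p_i}{\sum_i(1+\beta_i)/p_i}.$$

As $\mu_z\to0$, the proximal term disappears but the weights remain. The agents that participate least have the most influence.

*A problem without a solution.* Let $f_i(\hat x)=\langle g_i,\hat x\rangle$ with $\sum_ig_i\ne0$, and let all $p_i<1$. Problem (1) is unbounded below. The method nevertheless converges linearly, and from a common starting point

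$$\mathbb EX=\hat x^0-\frac{\sum_ig_i/p_i}{\sum_i\beta_i/p_i}.$$

The bias is small when the agents hold similar losses and the $\beta_i$ are small relative to the curvature. The asynchronous experiments of [1] use $\mu_z=5\times10^{-5}$, an evenly split dataset and a target error of $10^{-2}$, so they need not conflict with our results. We have not rerun them.

## VI. CONCLUSION

Asynchronous ADMM with agent-based dual variables is stable, but asynchrony changes the problem that it solves. We proved linear convergence (*Theorem* 1), identified the reweighted proximal problem that governs the limit (*Theorem* 2), and bounded the fluctuations at their sharp order in $n$ (*Theorem* 3). For small penalties the bias can be removed locally (*Corollary* 2). Exactness requires leaving the class of linear single-broadcast methods (*Theorem* 4), for instance by sending a second variable.

Two cases remain open. *Theorem* 3 does not cover a nonzero regularizer held by an agent with $p_q<1$, and *Theorem* 4 does not cover nonlinear or time-varying methods.

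## APPENDIX

Within a single round we drop the index $t$ and mark the next iterate by $+$.

***Proof of Lemma 1.*** Let $\Delta:=x^+-x$, so that $\Delta_i=\xi_is_i$, and let $y:=K\Delta$. Differentiating (4) at $x_i+s_i$ gives, for every $i$,

$$e_i=(a_i+\rho_is_i)+h_i+(Kx)_i+\delta_{iq}\mu_\theta(u+s_q-b).\tag{19}$$

If $i\notin S$, then $a_i^+=a_i$. If $q\notin S$, then $u$ and $b$ are unchanged. If $q\in S$, then $\lambda^+=\lambda+\mu_\theta u^+$ and $u^++b^+=u+s_q$. Hence, for $i\in S$,

$$a_i^+=a_i+h_i+(Kx)_i+y_i+\delta_{iq}\mu_\theta(u+s_q-b)=e_i+y_i-\rho_is_i.\tag{20}$$

Solve (19) for $(Kx)_i$ and expand $\|a_i^+\|^2$ using (20). The terms $\langle e_i,s_i\rangle$ cancel, leaving

$$\begin{aligned}\langle(Kx)_i,s_i\rangle+\frac{\|a_i^+\|^2-\|a_i\|^2}{2\rho_i}={}&-\frac{\|a_i+\rho_is_i\|^2}{2\rho_i}-\langle h_i+y_i,s_i\rangle+\frac{\|e_i+y_i\|^2}{2\rho_i}\\&-\delta_{iq}\mu_\theta\langle u+s_q-b,s_q\rangle.\end{aligned}\tag{21}$$

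The inclusion $\lambda\in\partial r(\theta)$ holds initially and is preserved by (5c), by the optimality condition of the proximal map. If $q\in S$, monotonicity of $\partial r$ gives $\langle u^+,b^+\rangle\ge0$. Thus $\|u^+\|^2+\|b^+\|^2\le\|u+s_q\|^2$, and

$$\tfrac12\big(\|u^+\|^2+\|b^+\|^2-\|u\|^2-\|b\|^2\big)-\langle u+s_q-b,s_q\rangle\le-\tfrac12\|s_q-b\|^2.\tag{22}$$

The first term of (9) changes by $\sum_{i\in S}\langle(Kx)_i,s_i\rangle+\frac12\langle\Delta,K\Delta\rangle$. Also, $\sum_{i\in S}\langle y_i,s_i\rangle=\langle\Delta,K\Delta\rangle$. Summing (21) over $S$ and using (22), we obtain

$$V^+-V\le-\sum_{i\in S}\Big(R_i+\langle h_i,s_i\rangle-\frac{\|e_i+y_i\|^2}{2\rho_i}\Big)-\frac12\langle\Delta,K\Delta\rangle.\tag{23}$$

Since $\rho_i=\epsilon_i+2k_i$, two applications of Cauchy–Schwarz give

$$\frac{\|e_i+y_i\|^2}{2\rho_i}\le\frac{\|e_i\|^2}{2\epsilon_i}+\frac{\|y_i\|^2}{4k_i}\le\frac{\|e_i\|^2}{2\epsilon_i}+\frac c4\sum_{j\in\mathcal N_i}\|\Delta_i-\Delta_j\|^2 .$$

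On the other hand,

$$\frac12\langle\Delta,K\Delta\rangle=\frac c4\sum_{i\in[n]}\sum_{j\in\mathcal N_i}\|\Delta_i-\Delta_j\|^2.$$

The terms with $i\in S$ cancel in (23). Those with $i\notin S$ have $\Delta_i=0$ and add up to $\frac c4\sum_{j\in S}|\mathcal N_j\setminus S|\,\|s_j\|^2$. This proves (10). ∎

***Proof of Lemma 2.*** By (6), $\mathbb E\big[\xi_i\frac c4|\mathcal N_i\setminus S|\big]=p_i\nu_i$. Taking $\mathbb E_t$ in (10) and using *Assumption* 3 gives

$$\mathbb E_tV^+\le V-\sum_ip_i\,\mathbb E_t\Big[R_i+\Theta_i-\frac{\|e_i\|^2}{2\epsilon_i}\Big].$$

Now (8) yields (11).

Strong convexity gives $\Theta_i\ge\bar m\|s_i\|^2$, which proves the first bound in (12).

For the second bound, rewrite (19) as

$$G_i=e_i-h_i-(a_i+\rho_is_i)-\delta_{iq}\mu_\theta(s_q-b).$$

Cocoercivity gives $\|h_i\|^2\le M\Theta_i$, and (8) gives $\mathbb E_t\|e_i\|^2\le2\epsilon_i\mathbb E_t\Theta_i$. The squared norms of the last two terms sum to at most $2\bar\rho R_i$. Since $G_i$ is determined by the past,

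$$\|G_i\|^2\le4\,\mathbb E_t\big[(2\epsilon_i+M)\Theta_i+2\bar\rho R_i\big]\le8\bar MQ_i/\gamma .$$

For the third bound, $\|v\|^2\le2\|v+w\|^2+2\|w\|^2$ gives

$$\frac{\|a_i\|^2}{2\rho_i}+\delta_{iq}\frac{\mu_\theta}2\|b\|^2\le\mathbb E_t\big[2R_i+\bar\rho\|s_i\|^2\big]\le\Big(2+\frac{\bar\rho}{\gamma\bar m}\Big)Q_i .$$

Let $z:=x-\mathbf 1\otimes\theta$. Then $G=(\hat K\otimes I_d)z$, so the remaining terms of $V$ satisfy

$$\frac12\langle x,Kx\rangle+\frac{\mu_\theta}2\|u\|^2=\frac12\langle z,G\rangle\le\frac{\|G\|^2}{2\sigma}\le\frac{4\bar M}{\gamma\sigma}\sum_iQ_i .$$

Adding these estimates gives $\eta V\le\sum_iQ_i$.

If $r\equiv0$, then $\lambda^t=u^t=0$ for all $t$, so $G=Kx$. The inequality $\langle x,Kx\rangle\le\|Kx\|^2/\sigma$ then holds with $\sigma$ the smallest positive eigenvalue of $cL$. ∎

***Proof of Theorem 1.*** Let $\varrho:=1-\eta p_{\min}$. *Lemma* 2 gives $\mathbb EV^t\le\varrho^tV^0$. In particular $\sum_t\mathbb EV^t<\infty$, so $V^t\to0$ almost surely. By (11) and (12),

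$$\mathbb E\|x^{t+1}-x^t\|^2=\sum_ip_i\mathbb E\|s_i^t\|^2\le\frac{\mathbb EV^t}{\gamma\bar m}\le\frac{\varrho^tV^0}{\gamma\bar m}.\tag{24}$$

Moreover,

$$\|\phi^{t+1}-\phi^t\|^2\le\|Kx^{t+1}\|^2\le2\|K\|V^{t+1},\qquad\|\lambda^{t+1}-\lambda^t\|^2\le2\mu_\theta V^{t+1}.$$

The increments of $x^t$, $\phi^t$ and $\lambda^t$ therefore have summable $L^2$ norms. These sequences converge almost surely and in mean square.

Since $V^t\to0$ and $\mathcal G$ is connected, the limit of $x^t$ has the form $\mathbf 1\otimes X$. Also, $u^t$, $b^t$ and $a_i^t$ tend to zero almost surely and in mean square. This gives the stated limits of $\theta^t$ and $\phi_i^t$. The graph of $\partial r$ is closed, so $\lambda^\infty\in\partial r(X)$.

Finally, sum the square roots of (24) from round $t$ onward and use $1-\sqrt\varrho\ge\eta p_{\min}/2$. This gives (13). ∎

***Proof of Theorem 2.*** Define

$$Z^t:=\sum_i\frac1{p_i}\big(\beta_i(x_i^t-x_i^0)-\phi_i^t\big).$$

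Then $Z^0=0$, and $Z^t\to Z$ in mean square by *Theorem* 1. Using (5a), (5b) and $\xi_i^2=\xi_i$, we have

$$Z^t-Z^{t+1}=\sum_i\frac{\xi_i}{p_i}\Big((Kx)_i+(k_i-\beta_i)s_i-c\sum_{j\in\mathcal N_i}\xi_js_j\Big).\tag{25}$$

Condition on the past and on $s$. The expectation of (25) is then

$$\sum_i(Kx)_i+\sum_j\Big(k_j-\beta_j-c\sum_{i\in\mathcal N_j}\mathbb P(j\in S\mid i\in S)\Big)s_j .$$

The first sum is zero, and each coefficient in the second is zero by (6). Thus $Z^t$ is a square-integrable martingale, and $\mathbb EZ=\lim_t\mathbb EZ^t=0$.

If $r\equiv0$ and the gradients are affine, then $\nabla F_P(\mathbb EX)=\mathbb EZ=0$, so $\mathbb EX=x_P$. ∎

***Proof of Corollary 1.*** If $S\in\{\emptyset,[n]\}$ almost surely, then $\sum_i\phi_i^t=0$ for all $t$. *Theorem* 1 gives $\sum_i\nabla f_i(X)=0$, so $X=x^\star$.

In general, (15) gives $\nabla F_P(x^\star)=\mathbb E[\nabla F_P(x^\star)-\nabla F_P(X)]$. The lower bound follows because $\nabla F_P$ is Lipschitz with constant $\sum_i(M+\beta_i)/p_i$.

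If $S$ equals some nonempty proper subset with positive probability, then an edge leaves that subset, so some $\beta_j$ is positive. Hence

$$\nabla F_P(x^\star)=\sum_i\frac{\nabla f_i(x^\star)}{p_i}+\Big(\sum_i\frac{\beta_i}{p_i}\Big)(x^\star-\hat x^0)$$

vanishes for exactly one $\hat x^0$. ∎

***Proof of Theorem 3.*** Put $\omega_i:=\xi_i/p_i-1$. These variables are independent and centered, with variances

$$v_i=\frac{1-p_i}{p_i}\le v:=\frac{1-p_{\min}}{p_{\min}}.$$

Since $k_i-\beta_i=p_ik_i$ and $\sum_i(Kx)_i=0$, equation (25) reduces to

$$Z^t-Z^{t+1}=\sum_i\omega_i\Big((Kx)_i-c\sum_{j\in\mathcal N_i}\xi_js_j\Big).$$

Substitute $\xi_j=p_j(1+\omega_j)$ and write $Y_i:=(Kx)_i-c\sum_{j\in\mathcal N_i}p_js_j$. Then

$$Z^t-Z^{t+1}=\sum_i\omega_iY_i-c\sum_{\{i,j\}\in\mathcal E}\omega_i\omega_j(p_is_i+p_js_j).$$

The variables $\omega_i$ and $\omega_i\omega_j$ in this sum are pairwise orthogonal. Given the past and $s$, the second moment of the increment is therefore exactly

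$$\sum_iv_i\|Y_i\|^2+c^2\sum_{\{i,j\}\in\mathcal E}v_iv_j\|p_is_i+p_js_j\|^2.\tag{26}$$

If $r\equiv0$, then $u=0$. If $p_q=1$, then $v_q=0$. In both cases $v_i\|(Kx)_i\|^2\le v\|G_i\|^2$ for all $i$. By Cauchy–Schwarz, the first sum in (26) is at most

$$2v\sum_i\|G_i\|^2+2vk^2\sum_jp_j^2\|s_j\|^2.$$

Since $c^2|\mathcal N_j|\le k^2$, the second sum is at most $2vk^2\sum_jp_j(1-p_j)\|s_j\|^2$. Adding the two bounds and applying (12) gives

$$\mathbb E_t\|Z^{t+1}-Z^t\|^2\le C\sum_ip_iQ_i^t,\qquad C:=\frac{2v}\gamma\Big(\frac{8\bar M}{p_{\min}}+\frac{k^2}{\bar m}\Big).$$

By (11), $\sum_t\mathbb E\sum_ip_iQ_i^t\le V^0$. Martingale increments are orthogonal, so $\mathbb E\|Z\|^2\le CV^0$. Strong convexity and $Z\in\partial F_P(X)$ give $\|Z\|\ge m_P\|X-x_P\|$. This proves (16).

In the example, $Z=\frac np\big(m+(1-p)k\big)(X-x_P)$. In the first round, $Kx^0=0$ and

$$s_j^0=\frac{m}{m+\rho_j+\delta_{jq}\mu_\theta}\ge\frac m{\bar M},$$

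so $|Y_i|\ge kpm/\bar M$. By orthogonality of the increments and (26),

$$\mathbb EZ^2\ge\mathbb E|Z^1|^2\ge n\,p(1-p)\,(km/\bar M)^2 .$$

Dividing by $n^2(m+(1-p)k)^2/p^2$ gives (17). ∎

***Proof of Corollary 2.*** Each $\tilde f_i$ is $(p_im-\beta_i)$-strongly convex with $M$-Lipschitz gradient, so *Assumption* 2 holds for the modified problem. Substituting $\tilde f_i$ and $\tilde r$ in (14) gives exactly the objective of (1). ∎

***Proof of Theorem 4.*** (i) Suppose that such a method exists, and let $i$ be the agent in the statement.

*Step 1: reduction to an observable state.* The subspace

$$U:=\{w\in\mathbb R^{n_i}:o_i^\top T_i^lw=0\text{ for all }l\ge0\}$$

is invariant under $T_i$ and annihilated by $o_i^\top$. Replacing the state space of agent $i$ by its quotient by $U$ changes no message. We may therefore assume $U=\{0\}$. By Cayley–Hamilton, there is then a constant $C_1$ such that

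$$\|w\|\le C_1\sum_{0\le l<n_i}|o_i^\top T_i^lw|\qquad\text{for all }w\in\mathbb R^{n_i}.\tag{27}$$

*Step 2: the limit as a linear functional.* Let $\mathcal R$ be the set of joint states $w$ from which all messages converge in $L^1$ to a common deterministic number $\ell(w)$. By linearity, $\mathcal R$ is a subspace and $\ell$ is linear on it. By hypothesis, $\mathcal R$ contains every initial state.

Let $w\in\mathcal R$, and let $w'$ be its successor under an active set of positive probability. Conditioning on the first round shows that $w'\in\mathcal R$ and $\ell(w')=\ell(w)$. In particular, every run stays in $\mathcal R$ almost surely.

Extend $\ell$ linearly to all joint states, and write $\ell(w)=\sum_j\ell_j(w_j)$. The data with $\zeta_i=1$ and all other entries zero give $\ell_i(g_i)=1/n$.

*Step 3: a local conservation law.* The active set $\{i\}$ has positive probability and changes only $w_i$. Hence

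$$\ell_i\Big(T_iw_i+\sum_{j\in\mathcal N_i}x_jB_{ij}\Big)=\ell_i(w_i)\qquad\text{for all }w\in\mathcal R.$$

Along any run, (18) therefore gives

$$\ell_i(w_i^{t+1})-\ell_i(w_i^t)=\xi_i^t\sum_{j\in\mathcal N_i}\ell_i(B'_{ij})\,(x_j^{t+1}-x_j^t).$$

By the last condition in (18), $x_j^{t+1}-x_j^t$ equals $\xi_j^t$ times a linear function of $w^t$. Setting $\pi_j:=\ell_i(B'_{ij})\,\mathbb P(i\in S\mid j\in S)$, we conclude that

$$\mathbb E\Big[\ell_i(w_i^t)-\sum_{j\in\mathcal N_i}\pi_jx_j^t\Big]\quad\text{does not depend on }t.\tag{28}$$

*Step 4: contradiction.* Choose $i'\notin\mathcal N_i\cup\{i\}$. Take $\zeta_i=1$, $\zeta_{i'}=-1$ and all other data zero. At $t=0$, the quantity in (28) equals $1/n$. Since $\bar\zeta=0$, all messages tend to zero in $L^1$.

Consider the event that $S^t=\dots=S^{t+n_i-1}=\{i\}$. It is independent of $w^t$ and has a fixed positive probability. On this event, each $o_i^\top T_i^lw_i^t$ with $l<n_i$ is a fixed linear combination of $x_i^{t+l}$ and the $x_j^t$, $j\in\mathcal N_i$. By (27), there is a constant $C_2$ such that

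$$\mathbb E\|w_i^t\|\le C_2\sum_{0\le l<n_i}\mathbb E\|x^{t+l}\|\longrightarrow0 .$$

The quantity in (28) thus tends to zero, although it equals $1/n$ for all $t$. This is a contradiction.

(ii) Choose $y^\star$ with $Ly^\star=\zeta-\bar\zeta\mathbf 1$. Put $\tilde x=x-\bar\zeta\mathbf 1$ and $\tilde y=y-y^\star$, and let $z$ be the class of $(\tilde x,\tilde y)$ modulo the span of $(0,\mathbf 1)$. The recursion takes the form $z^+=z+\alpha J_Sz$, where $J_S$ does not depend on $\alpha$.

With $P=\mathrm{diag}(p_i)$, the matrix $J:=\mathbb EJ_S$ is induced on the quotient by the flow

$$\dot{\tilde x}=-P(\tilde x+L\tilde y),\qquad\dot{\tilde y}=PL\tilde x .$$

Along this flow, $\|\tilde x\|_{P^{-1}}^2+\|\tilde y\|_{P^{-1}}^2$ has derivative $-2\|\tilde x\|^2$. By LaSalle's principle, every trajectory approaches $\{\tilde x=0,\ L\tilde y=0\}$, which is the zero class. Thus $J$ is Hurwitz, and there is $\Pi\succ0$ with $J^\top\Pi+\Pi J=-I$. It follows that

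$$\mathbb E_t\|z^+\|_\Pi^2\le\|z\|_\Pi^2-\big(\alpha-\alpha^2\|\mathbb E[J_S^\top\Pi J_S]\|\big)\|z\|^2,$$

which is a strict contraction for all sufficiently small $\alpha>0$. ∎
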